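# Characterization of Normalized Spectral Clustering on Generic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ackerman, Ben-David and Loker asked for input-output properties that distinguish the major clustering paradigms, and found such properties for linkage-based clustering. We do so for normalized spectral clustering. Our inputs are connected, nonnegative, positive semidefinite similarity matrices, and our main statements hold up to ties, that is, on an open dense set of inputs.

We prove that a clustering function is a rounding of the $r$ leading eigenvectors, given the degrees, if and only if it has two properties. It is unaffected when direct similarity is partly replaced by shared-neighbor similarity, and it tolerates small noise on typical inputs of rank $r$. Reliable recovery of $k$ planted blocks then requires $r\ge k$.

We also consider functions that are undisturbed by one additional point of negligible degree. Among these we characterize the ones whose clusters are linearly separable in the leading eigenvectors. Finally, we ask that a point never be better connected, at every walk length, to an outsider than to a member of its own cluster. For two clusters the only such function is spectral bisection, and for three or more there is none.

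## 1 Introduction

A user choosing a clustering algorithm seldom has an opinion about eigenvectors. The user may well know which changes to the data ought to leave the answer alone, and which answers would be indefensible. A property-based theory of clustering tries to turn knowledge of this kind into a choice of algorithm.

Ackerman, Ben-David and Loker [1] named three families that such a theory should tell apart: linkage-based, center-based and spectral algorithms. They characterized the first. Their key property was locality, which says that reclustering a union of output clusters returns those clusters. On the spectral family their result was negative: they showed that two cut objectives associated with it are not local. This leaves open which properties make a clustering function spectral.

We answer this question for the normalized (random walk) form of spectral clustering, on generic connected, nonnegative, positive semidefinite inputs. We treat the eigenvector algorithms themselves, rather than the cut objectives that they relax. No objective function or embedding is assumed.

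Our main result, Theorem 13, shows that a function is obtained by rounding the $r$ leading eigenvectors exactly when, up to ties, it is *closure invariant* and *$r$-stable*. The rounding rule may be any rule that is locally constant away from ties. It plays the part that the linkage function plays in [1].

Two further results use no invariance. They apply to *robust* functions, whose output survives the addition of one point of negligible degree. Theorem 21 shows that a robust function outputs clusters that are linearly separable in the $r$ leading eigenvectors exactly when any $r-1$ data points can serve as landmarks for its output. Theorem 25 shows that robustness and a weak form of strict separation leave only one function, the split by the sign of the second eigenvector. In particular, they force the number of clusters to be two.

## 2 Previous Work

Kleinberg [14] proved that three natural axioms for clustering are incompatible. Single linkage was characterized by Bosagh Zadeh and Ben-David [10] and by Carlsson and Mémoli [11], and the linkage-based class in [1] and [4]. Kuroda et al. [15] satisfy analogues of Kleinberg's axioms with hierarchical outputs. The taxonomy in [2] tests ratio cut and normalized cut against a list of properties, but does not characterize them. Outside clustering, Altman and Tennenholtz [5] axiomatized an eigenvector ranking, PageRank. We know of no earlier input-output characterization of eigenvector-based clustering.

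We use the random walk view of spectral clustering [16, 19] and several known ideas. Polynomials of a matrix preserve its eigenvectors, which Segarra et al. [18] exploit for network inference. Long walks are governed by the leading eigenvectors, and Delvenne, Yaliraki and Barahona [12] recover spectral bisection as the long-time limit of a particular objective. These facts account for the easy directions of our theorems. For the converses we use an orbit argument of the kind found in control theory [20], and the out-of-sample extension of eigenvectors [9]. Three of our properties adapt known notions: robustness to added points [3], landmarks [7] and strict separation [8].

## 3 Preliminaries and Notation

Fix integers $k,r\ge2$. Domain sets $X$ are finite, with $n=|X|>\max(k,r)$. A *$k$-clustering* of $X$ is a partition into $k$ nonempty clusters.

**Definition 1 (Inputs)** *An input over $X$ is a symmetric positive semidefinite matrix $s:X\times X\to[0,\infty)$ whose positive entries form a connected graph. It is* positive *if all its entries are positive.*

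The degree of $x$ is $d(x)=\sum_y s(x,y)$. Put $\pi(x)=d(x)/\sum_y d(y)$. The *walk matrix* is $P(x,y)=s(x,y)/d(x)$. It is self-adjoint for the inner product $\langle f,g\rangle=\sum_x\pi(x)f(x)g(x)$. It has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $v_1=\mathbf 1,v_2,\dots,v_n$.

Gaussian kernel matrices are inputs. Any connected similarity graph becomes an input when $d(x)$ is added to $s(x,x)$. This replaces $P$ by $(I+P)/2$, which keeps the eigenvectors and their order.

The *connection* between $x$ and $y$ at length $t\ge1$ is

$$K_t(x,y)=\frac{P^t(x,y)}{\pi(y)}=\sum_i\lambda_i^t\,v_i(x)v_i(y). \tag{1}$$

In particular,

$$s(x,y)=d(x)\pi(y)\sum_i\lambda_i\,v_i(x)v_i(y). \tag{2}$$

We often read (2) backwards. Take positive degrees, orthonormal vectors $v_1=\mathbf 1,\dots,v_m$, and numbers $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m\ge0$. Then (2) defines a positive semidefinite matrix with these degrees and eigenpairs, whose other eigenvalues are zero. It is an input whenever its entries are positive, which is the case for small $\lambda_2$.

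We use two standard facts [13]. The eigenvalues of a square matrix depend continuously on it, and so does the eigenline of an algebraically simple eigenvalue.

**Definition 2 (Clustering functions)** *A $k$-clustering function $F$ maps each input over each $X$ to a $k$-clustering of $X$. A statement holds* generically *if, for every $X$, it holds on an open dense subset of the inputs over $X$.*

Genericity is our counterpart of the no-ties assumption in [1]. For example, generic inputs are positive and positive definite, and have distinct eigenvalues. We will not need to assume representation independence or scale invariance.

## 4 Defining Spectral Clustering

A spectral algorithm places each point at its coordinates in the leading eigenvectors, and then clusters the resulting weighted point set.

**Definition 3 (Embeddings)** *An $r$-embedding of $X$ is a tuple $(d,v_2,\dots,v_r)$, where $d$ is positive and $\mathbf 1,v_2,\dots,v_r$ are orthonormal for the corresponding $\pi$. Tuples that differ only in the signs of the $v_i$ are identified. We write $w(x)=(v_2(x),\dots,v_r(x))$.*

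*An input is* $r$-simple *if $\lambda_2>\dots>\lambda_r>\lambda_{r+1}$. Such an input has a well-defined $r$-embedding $e(s)$.*

An embedding is in *general position* if any $r-1$ of the vectors $w(x)$ are linearly independent and any $r$ are affinely independent. Such embeddings form an open dense set. Indeed, since $n>r$, the relevant determinants are nonzero polynomials on lists of $r-1$ vectors orthogonal to $\mathbf 1$, and Gram–Schmidt preserves their nonvanishing.

**Lemma 4**

1. *The $r$-simple inputs form an open set on which $e$ is continuous.*
2. *If $s$ is positive and $r$-simple, every embedding near $e(s)$ is the embedding of an input near $s$ with the same eigenvalues.*
3. *Let $U$ be an open dense set of embeddings. The $r$-simple inputs with $e(s)\in U$ form an open dense set of inputs, and those of rank $r$ are dense among the inputs of rank $r$.*

**Proof:** Part 1 follows from the continuity facts above.

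For part 2, append the old $v_{r+1},\dots,v_n$ to the new vectors, apply Gram–Schmidt in the new inner product, and use (2).

In part 3, openness follows from part 1. Every input is a limit of positive inputs of full rank. Every input $s$ of rank $r$ is a limit of the positive rank-$r$ inputs $(1-\varepsilon)s(x,y)+\varepsilon d(x)\pi(y)$. In either case, separate the nonzero eigenvalues slightly and apply part 2. ■

**Definition 5 (Rounding rule)** *A rounding rule $R$ consists, for each $X$, of a locally constant map from an open dense set of $r$-embeddings of $X$ to the $k$-clusterings of $X$.*

**Definition 6 (Spectral clustering function)** *A $k$-clustering function $F$ is* $r$-spectral *if there is a rounding rule $R$ such that, generically, $F(s)=R(e(s))$.*

Here are three standard rounding rules.

- *Spectral bisection* ($k=r=2$): output $\{v_2>0\}$ and $\{v_2\le0\}$.
- *Weighted $k$-means* [6] ($r=k$): minimize $\sum_c\sum_{x\in c}\pi(x)\|w(x)-m_c\|^2$, where $m_c$ is the weighted mean of cluster $c$.
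- *Row normalization* [17] ($r=k$): take an optimal $k$-means clustering of the unit vectors in the directions $(1,w(x))$.

With a fixed treatment of ties, each rule divides the embeddings into finitely many semialgebraic sets. It is therefore locally constant on an open dense set.

## 5 Properties of Clustering Functions

The first two properties appear in the main theorem. The others are used afterwards.

### 5.1 Closure invariance

Two points may be called similar because they resemble each other, or because they resemble the same third points. Measured similarities often mix the two in unknown proportions. For $0<\alpha<1$, let

$$(T_\alpha s)(x,y)=(1-\alpha)\,s(x,y)+\alpha\sum_z\frac{s(x,z)s(z,y)}{d(z)}.$$

This partial closing of triangles gives an input with the same degrees.

**Definition 7 (Closure invariance)** *$F$ is closure invariant if $F(T_\alpha s)=F(s)$ for every input $s$ and every $0<\alpha<1$.*

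### 5.2 Stability

If every point is a mixture of $r$ communities, and similarity is bilinear in the memberships, then $s$ has rank at most $r$. Stability says that slight noise typically does not change the clustering of such data.

**Definition 8 (Stability)** *$F$ is stable at $s$ if it is constant on a neighborhood of $s$ in the set of all inputs over $X$. It is* $r$-stable *if, for every $X$, it is stable at a dense subset of the inputs of rank $r$.*

### 5.3 Block richness

An input is a *block input* for a $k$-clustering $C$ if it has rank $k$ and points in the same cluster have proportional rows. Equivalently, the range of $P$ consists of the functions that are constant on clusters.

**Definition 9 (Block richness)** *$F$ is block rich if, for every $C$, it outputs $C$ on a neighborhood of every block input for $C$.*

### 5.4 Robustness

A new point whose degree is tiny, and comes almost entirely from its similarities to the old points, should not rearrange those points.

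**Definition 10 (Robustness)** *$F$ is robust at an input $s$ over $X$ if there is $\delta>0$ with the following property. Let $s'$ be an input over $X\cup\{z\}$, where $z\notin X$, such that*

$$|s'(x,y)-s(x,y)|<\delta\ \ (x,y\in X),\qquad d'(z)<\delta,\qquad s'(z,z)<\delta\,d'(z).$$

*Then the restriction of $F(s')$ to $X$ is $F(s)$. We call $F$* robust *if it is robust at generic inputs.*

### 5.5 Landmarks and walk separation

A map $X\to\mathbb R^m$ *separates* a clustering if the images of the clusters have pairwise disjoint convex hulls. A center-based clustering can be read off from the distances to a few well-chosen points. The next property lets any few points serve, provided we may choose the walk length.

**Definition 11 (Landmarks)** *$F$ has the $m$-landmark property if the following holds generically. For every set $Y$ of $m$ points there is $t\ge1$ such that $x\mapsto(K_t(y,x))_{y\in Y}$ separates $F(s)$.*

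Strict separation [8] asks every point to be more similar to the members of its cluster than to any outsider. We weaken it by counting a violation only when all walk lengths agree on it.

**Definition 12 (Walk separation)** *$F$ is walk separated if the following holds generically. Whenever $x\ne y$ share a cluster of $F(s)$ and $z$ lies outside it, there is $t\ge1$ with $K_t(x,y)\ge K_t(x,z)$.*

## 6 Main result

**Theorem 13** *A $k$-clustering function is $r$-spectral if and only if it agrees generically with one that is closure invariant and $r$-stable.*

Each direction has its own subsection.

### 6.1 The properties imply that the function is spectral

We first show that closure invariance, although it has only one parameter, erases all information about the eigenvalues except their order and which of them vanish.

**Definition 14 (Order equivalence)** *Two inputs are order equivalent if they have the same degrees and a common orthonormal eigenbasis, with eigenvalues related by $\lambda_i'=h(\lambda_i)$ for some increasing bijection $h$ of $[0,1]$.*

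**Lemma 15** *A closure invariant function has the same output on order equivalent inputs.*

**Proof:** The walk matrix of $T_\alpha s$ is $(1-\alpha)P+\alpha P^2$. So $T_\alpha$ keeps the degrees and eigenvectors, and maps the eigenvalues by

$$\varphi_\alpha(\lambda)=(1-\alpha)\lambda+\alpha\lambda^2,$$

an increasing bijection of $[0,1]$. By connectivity, repeated application of $T_{1/2}$ makes any input positive. We may therefore assume that both inputs are positive.

Suppose they have $m$ distinct eigenvalues in $(0,1)$. If $m=0$ they are equal. Otherwise, for a tuple $\mu$ with $1>\mu_1>\dots>\mu_m>0$, let $s_\mu$ be the matrix (2) that assigns these values, in order, to the $m$ common eigenspaces. Let $\Omega\subset\mathbb R^m$ be the set of tuples for which $s_\mu$ is positive. Since $s_\mu$ is affine in $\mu$, the set $\Omega$ is open and convex. It contains the tuples of both inputs. It suffices to show that $\mu\mapsto F(s_\mu)$ is locally constant on $\Omega$.

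Let $\psi_{\alpha,\beta}=\varphi_\alpha^{-1}\circ\varphi_\beta$, acting on each coordinate. If $\mu$ and $\nu=\psi_{\alpha,\beta}(\mu)$ both lie in $\Omega$, then $T_\alpha s_\nu=T_\beta s_\mu$, and so $F(s_\nu)=F(s_\mu)$.

Fix $\mu\in\Omega$ and distinct $\alpha_1,\dots,\alpha_m\in(0,1)$. Define

$$G(\beta_1,\dots,\beta_m)=\psi_{\alpha_m,\beta_m}\circ\dots\circ\psi_{\alpha_1,\beta_1}(\mu).$$

At $\beta=\alpha$ every factor is the identity. For $\beta$ near $\alpha$, all intermediate tuples therefore lie in $\Omega$, and $F(s_{G(\beta)})=F(s_\mu)$. Moreover,

$$\frac{\partial G_i}{\partial\beta_j}(\alpha)=\frac{\mu_i^2-\mu_i}{1-\alpha_j+2\alpha_j\mu_i}=\frac{\mu_i^2-\mu_i}{2\alpha_j}\cdot\frac1{\mu_i+c_j},\qquad c_j=\frac{1-\alpha_j}{2\alpha_j}.$$

Up to nonzero row and column factors, this is a Cauchy matrix. That matrix has determinant

$$\frac{\prod_{i<j}(\mu_j-\mu_i)(c_j-c_i)}{\prod_{i,j}(\mu_i+c_j)}\ne0.$$

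By the inverse function theorem, the values $G(\beta)$ for $\beta$ near $\alpha$ cover a neighborhood of $\mu$. ■

**Lemma 16** *A closure invariant, $r$-stable function is $r$-spectral.*

**Proof:** Take any $r$-embedding. With small eigenvalues $\lambda_2>\dots>\lambda_r>0$, formula (2) turns it into a positive, $r$-simple input of rank $r$. Arbitrarily near this input there is a rank-$r$ input $s_0$ at which $F$ is stable. If it is near enough, $s_0$ is positive and $r$-simple. Hence the embeddings $e(s_0)$ of such inputs are dense.

Fix one such $s_0$. Choose an open neighborhood $\mathcal N$ of $s_0$, in the space of symmetric matrices, whose members have positive entries and on whose inputs $F$ is constant. For an embedding $e'$, let $s[e']$ be the rank-$r$ matrix built by (2) from $e'$ and the eigenvalues of $s_0$. There is an open neighborhood $W$ of $e(s_0)$ such that $s[e']\in\mathcal N$ for all $e'\in W$.

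Let $s$ be any $r$-simple input with $e(s)\in W$. Replace its eigenvalues $\lambda_2,\dots,\lambda_r$ by those of $s_0$, and multiply $\lambda_{r+1},\dots,\lambda_n$ by $\varepsilon>0$. As $\varepsilon\to0$, the resulting matrix tends to $s[e(s)]$. For small $\varepsilon$ it is thus an input in $\mathcal N$, and it is order equivalent to $s$. Lemma 15 gives $F(s)=F(s_0)$.

Let $U$ be the union of all the sets $W$. It is open and dense. For $e'\in U$, let $R(e')$ be the common output of $F$ on the $r$-simple inputs with embedding $e'$. This map is constant on each $W$, so it is a rounding rule. By Lemma 4, $F(s)=R(e(s))$ generically. ■

### 6.2 Every spectral function has the properties, up to ties

**Lemma 17** *Every $r$-spectral function agrees generically with a closure invariant, $r$-stable function.*

**Proof:** Let $R$ be the rounding rule of $F$, with domain $U$. Put $F'(s)=R(e(s))$ when $s$ is $r$-simple and $e(s)\in U$. On all other inputs over $X$, let $F'$ output one fixed $k$-clustering.

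The input $T_\alpha s$ is $r$-simple exactly when $s$ is, and then the two have the same embedding. So $F'$ is closure invariant. By continuity of $e$, it is stable at every $r$-simple $s$ with $e(s)\in U$. Part 3 of Lemma 4 now shows that $F'$ is $r$-stable and agrees generically with $F$. ■

**Proof of Theorem 13:** Being $r$-spectral is preserved by generic agreement, so Lemma 16 gives one direction. Lemma 17 gives the other. ■

So far, $r$ is unrelated to the number of clusters. Richness supplies the link.

**Proposition 18** *A block rich, $r$-spectral $k$-clustering function has $r\ge k$.*

**Proof:** Suppose $r<k$. Take $C=\{c_1,\dots,c_k\}$ with $|c_1|\ge2$, and obtain $C'$ by moving a point from $c_1$ to $c_2$. The functions constant on each of $c_1\cup c_2,c_3,\dots,c_k$ form a space of dimension $k-1\ge r$. Choose an $r$-embedding in that space.

Complete it to an orthonormal basis of the functions constant on the clusters of $C$, and separately do the same for $C'$. With small decreasing eigenvalues, (2) gives positive, $r$-simple block inputs for $C$ and for $C'$ with the same embedding.

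By Lemma 4, there are generic inputs arbitrarily near each of them whose embeddings lie in one open set on which $R$ is constant. Block richness makes that constant both $C$ and $C'$, a contradiction. ■

The usual choice $r=k$ is attained (Proposition 24), so it is the smallest possible.

## 7 Other Forms of Spectral Clustering and Corresponding Characterizations

### 7.1 Using all the eigenvectors

Dropping stability gives a characterization that holds on all inputs, ties included.

**Theorem 19** *A clustering function is closure invariant if and only if its output depends only on the degrees, the kernel of $P$, and the other eigenspaces of $P$ listed in order of eigenvalue.*

**Proof:** Two inputs share these data exactly when they are order equivalent. Now use Lemma 15 and the fact that $T_\alpha s$ is order equivalent to $s$. ■

### 7.2 General spectral functions

Some algorithms consult the input again while rounding. A sweep cut [19], for example, selects a threshold for $v_2$ by evaluating cuts in the graph. The following class allows this.

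**Definition 20 (General spectral function)** *$F$ is general $r$-spectral if, generically, the map $w=(v_2,\dots,v_r)$ separates $F(s)$.*

**Theorem 21** *A robust $k$-clustering function is general $r$-spectral if and only if it has the $(r-1)$-landmark property.*

The proof probes $F$ with new points of very small degree. Let $X'=X\cup\{z_1,\dots,z_m\}$, and let $p_j$ be a probability vector on $X\cup\{z_1,\dots,z_{j-1}\}$. Let $Q$ be the stochastic matrix on $X'$ whose rows at $X$ are those of $P$ and whose row at $z_j$ is $p_j$. We say that inputs $s_N$ over $X'$ *approach* $Q$ if $P_N\to Q$ and $\pi_N\to\pi$, where $\pi$ is extended by zeros. A subscript $N$ marks quantities belonging to $s_N$.

**Lemma 22** *Let $\mathcal G$ consist, for every domain, of an open dense set of positive definite inputs at which $F$ is robust. For every $s\in\mathcal G$ and every $Q$ as above, there are $s_N\in\mathcal G$ approaching $Q$ such that $F(s_N)$ restricts to $F(s)$ on $X$.*

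**Proof:** First let $m=1$. Extend $s$ by $s(z_1,x)=\varepsilon p_1(x)$ and $s(z_1,z_1)=\varepsilon^{3/2}$. The Schur complement $\varepsilon^{3/2}-\varepsilon^2p_1^{\top}s^{-1}p_1$ is positive for small $\varepsilon$, so the extension is an input. For small $\varepsilon$ it satisfies the inequalities in Definition 10, and as $\varepsilon\to0$ it approaches $Q$. Those inequalities are strict, so an arbitrarily small change moves it into $\mathcal G$ while preserving them.

For larger $m$, use induction to handle the first $m-1$ points with error at most $1/N$. The resulting input lies in $\mathcal G$. Apply the case of one point to it, again with error at most $1/N$. ■

**Lemma 23** *Let $s$ be positive definite with distinct eigenvalues, and let $s_N$ approach $Q$. Extend each $v_i$ to $X'$ recursively by $v_i(z_j)=\lambda_i^{-1}\sum_yp_j(y)v_i(y)$. Then, with suitable signs, $\lambda_{i,N}\to\lambda_i$ and $v_{i,N}\to v_i$ for $i\le n$. Moreover, if $\lambda_{r+1}<\rho<\lambda_r$, then*

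$$K_{t,N}(u,x)=\sum_{i\le r}\lambda_{i,N}^t\,v_{i,N}(u)v_{i,N}(x)+O(\rho^t), \tag{3}$$

*uniformly over large $N$, $t\ge1$, $u\in X'$ and $x\in X$.*

**Proof:** The matrix $Q$ is block triangular, and its diagonal blocks are $P$ and a nilpotent matrix. So its eigenvalues are the simple eigenvalues $\lambda_1,\dots,\lambda_n$ together with $m$ zeros. The extended $v_i$ are its eigenvectors. Continuity gives the limits, and $\pi_N\to\pi$ gives the correct normalization.

For large $N$, the remainder in (3), multiplied by $\pi_N(x)$, is the $(u,x)$ entry of

$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\zeta^t(\zeta I-P_N)^{-1}\,d\zeta .$$

Since $Q$ has no eigenvalue on this circle, the resolvents are uniformly bounded on it. Also, $\pi_N(x)$ is bounded away from zero for $x\in X$. ■

**Proof of Theorem 21:** We may restrict attention to positive definite inputs with distinct eigenvalues and with embedding in general position. Let $\Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_r)$. For a set $Y$ of $r-1$ points, let $M$ be the invertible matrix with rows $w(y)$, $y\in Y$. Put

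$$g_t(x)=\Lambda^{-t}M^{-1}\big(K_t(y,x)-1\big)_{y\in Y}.$$

This is an invertible affine image of the landmark map, so the two maps separate the same clusterings.

By (1), $g_t\to w$ as $t\to\infty$. If $w$ separates $F(s)$, then so does $g_t$ for large $t$. This proves one direction.

Conversely, let $\mathcal G$ be a generic set of such inputs on which robustness and the landmark property both hold. Suppose that $s\in\mathcal G$, and that $F(s)$ has clusters $A\neq B$ for which the hulls of $w(A)$ and $w(B)$ meet.

We first show that they still meet after a small change of $w$. There is a nonzero affine dependence among the $w(x)$, $x\in A\cup B$, that is nonnegative on $A$ and nonpositive on $B$. Choose one with minimal support. By general position, the support has at least $r+1$ points. If it had more, it would carry a second, independent dependence. Adding a suitable multiple of that one would shrink the support without reversing any sign. So the support has exactly $r+1$ points. The coefficients are then proportional to nonzero minors, whose signs survive a small change of $w$.

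Now add landmarks $z_1,\dots,z_{r-1}$ with $p_j(x)=\pi(x)(1+\varepsilon v_{j+1}(x))$ for $x\in X$. These are probability vectors for small $\varepsilon>0$. Take $s_N$ from Lemma 22, and form $M_N$ and $g_{t,N}$ from these landmarks. By Lemma 23, $M_N\to\varepsilon\Lambda^{-1}$. For fixed $t$ and $x\in X$,

$$K_{t,N}(z_j,x)\to Q^t(z_j,x)/\pi(x)=1+\varepsilon\lambda_{j+1}^{t-1}v_{j+1}(x).$$

Hence $g_{t,N}\to w$ on $X$ for each fixed $t$. On the other hand, (3) gives

$$g_{t,N}=w_N+O\big((\rho/\lambda_{r,N})^t\big)\quad\text{on }X.$$

Together these show that $g_{t,N}\to w$ on $X$ uniformly in $t$.

For large $N$, the hulls of $g_{t,N}(A)$ and $g_{t,N}(B)$ therefore meet for every $t$. But $A$ and $B$ lie in different clusters of $F(s_N)$. This contradicts the landmark property at $s_N$. ■

The standard algorithm satisfies all the properties used so far, up to ties.

**Proposition 24** *The function that applies weighted $k$-means to $(v_2,\dots,v_k)$ is $k$-spectral, general $k$-spectral, block rich and robust, however it breaks ties.*

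**Proof:** Let $\Pi_C$ be the orthogonal projection onto the functions constant on the clusters of $C$. The cost of $C$ is $k-1-\sum_{i=2}^k\langle v_i,\Pi_Cv_i\rangle$.

Fix $d$ and two $k$-clusterings $C\ne C'$. On $\mathbf 1^\perp$, the operator $\Pi_C-\Pi_{C'}$ is nonzero and has trace zero. Since $k-1<n-1$, its $k-1$ largest eigenvalues have positive sum. So the difference of the two costs is a nonzero analytic function on the connected manifold of orthonormal $(k-1)$-frames in $\mathbf 1^\perp$. Thus the optimum is unique on an open dense set of embeddings, and the function is $k$-spectral.

Near a block input for $C$, the span of $v_1,\dots,v_k$ is near the range of $\Pi_C$. Only $C$ then has cost near zero. This gives block richness.

The map $w$ takes at least $k$ distinct values, so every $(k-1)$-clustering can be strictly improved by a split. An optimal $k$-clustering therefore has distinct means. Each point is strictly closest to its own mean, since otherwise moving it would lower the cost. Hence $w$ separates the optimum.

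Finally, take a generic $s$ and a sequence of extensions as in Definition 10, with $\delta\to0$. A subsequence approaches some $Q$ with $m=1$. By Lemma 23, the cost of each clustering of $X\cup\{z\}$ tends to the cost of its restriction to $X$. Every restriction other than $F(s)$ costs more than $F(s)$, including those with $k-1$ clusters. So the optima eventually restrict to $F(s)$, and no sequence can witness a failure of robustness. ■

### 7.3 Spectral bisection

The preceding theorems leave the rounding free. Walk separation determines it. In this subsection $r=2$.

**Theorem 25** *Spectral bisection is robust and walk separated. Every robust, walk separated $2$-clustering function agrees with it generically. For $k\ge3$, no $k$-clustering function is both robust and walk separated.*

**Proof:** Restrict attention to positive, positive definite inputs with distinct eigenvalues, on which $v=v_2$ has no zero entry. Write $\lambda=\lambda_2$, $X^+=\{v>0\}$ and $X^-=\{v<0\}$.

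Suppose $x$ and $y$ have the same sign and $z$ has the other. By (1),

$$\lambda^{-t}\big(K_t(x,y)-K_t(x,z)\big)\to v(x)\big(v(y)-v(z)\big)>0.$$

So spectral bisection is walk separated. It is robust because, by Lemma 23 and the subsequence argument above, the signs of $v$ on $X$ survive every extension with small enough $\delta$.

Now let $F$ be a robust, walk separated $k$-clustering function. Let $\mathcal G$ be a generic set of the above inputs on which both properties hold, and fix $s\in\mathcal G$. We show that $X^+$ lies within one cluster of $F(s)$. Replacing $v$ by $-v$ gives the same for $X^-$. It follows that $k=2$ and $F(s)=\{X^+,X^-\}$.

*Construction.* Let $c=\frac12\min_{X^+}v^2$. Choose $L\ge2$ such that

$$K_t(x,y)>1+c\lambda^t\qquad(t\ge L,\ x,y\in X^+).$$

Choose $\varepsilon,\gamma\in(0,1)$ so small that $\eta=\varepsilon\lambda^{-L}\max_X|v|$ satisfies

$$\eta<\min(1,c),\qquad L\gamma+\eta<K_t(x,y)\quad(t<L,\ x,y\in X^+).$$

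Let $p=\pi(1+\varepsilon v)$, a probability vector on $X$. Attach a path $z_1,\dots,z_L$ as follows. From $z_1$, the walk $Q$ jumps into $X$ with law $p$. From $z_j$, $j\ge2$, it does so with probability $\gamma$, and otherwise moves to $z_{j-1}$. Let $u=z_L$.

*Connections in the limit.* The walk from $u$ enters $X$ with law $p$ at a random time $\tau\le L$. We have $\Pr[\tau=1]=\gamma$ and $\Pr[\tau<L]\le L\gamma$. Since $pP^j=\pi(1+\varepsilon\lambda^jv)$, for $x\in X$ we get

$$\kappa_t(x):=\frac{Q^t(u,x)}{\pi(x)}=\Pr[\tau\le t]+b_t\lambda^tv(x),\qquad b_t=\varepsilon\sum_{j\le t}\Pr[\tau=j]\lambda^{-j}.$$

Here $0<b_t\le\varepsilon\lambda^{-L}$. For $x\in X^+$, it follows that $\kappa_t(x)\le L\gamma+\eta$ when $t<L$, and $\kappa_t(x)\le1+\eta\lambda^t$ when $t\ge L$. Thus, for all $t\ge1$, $x,y\in X^+$ and $x'\in X^-$,

$$\kappa_t(x')<\kappa_t(x)<K_t(x,y). \tag{4}$$

The extended eigenvector has $v(u)=\lambda^{-L}\sum_x\pi(x)\kappa_L(x)v(x)=b_L$.

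*Connections in an actual input.* Take $s_N$ from Lemma 22. We claim that for large $N$, and for all $t,x,y,x'$ as above,

$$K_{t,N}(u,x')<K_{t,N}(u,x)<K_{t,N}(x,y). \tag{5}$$

By (3), each of the two differences in (5) equals $a_N\lambda_{2,N}^t+O(\rho^t)$, where $\rho<\lambda$. For the first, $a_N\to b_L(v(x)-v(x'))>0$. For the second, $a_N\to v(x)v(y)-b_Lv(x)\ge2c-\eta>0$. So (5) holds for all $t$ beyond a bound that is independent of $N$, once $N$ is large. For the finitely many remaining $t$, it follows from (4) by convergence.

*Conclusion.* Both $F(s_N)$ and its restriction $F(s)$ have $k$ clusters. So the cluster of $u$ contains a point of $X$.

If it contains some $x'\in X^-$, apply walk separation at $u$. By the first inequality of (5), the cluster contains every $x\in X^+$.

If it contains some $x\in X^+$, apply walk separation at $x$. By the second inequality, the cluster contains every $y\in X^+$.

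In both cases $X^+$ lies within one cluster of $F(s)$. ■

This also determines a hierarchical method. As in [4], call a function that outputs binary cluster trees *local* if the subtree below each cluster is its output on that cluster alone.

**Corollary 26** *Suppose such a function is local on positive inputs, and its top split is robust and walk separated. Then it agrees generically with recursive spectral bisection.*

**Proof:** On positive, positive definite inputs, restriction to a subset is continuous and open. Hence all restrictions of a generic input are generic. Apply Theorem 25 at every cluster with at least three points. ■

## 8 Conclusions

On generic inputs of the kind considered here, normalized spectral clustering can be identified from its behavior. A user who wants the output to be indifferent to the mix of direct and shared-neighbor similarity, and stable on rank-$r$ data, is committed to rounding the $r$ leading eigenvectors. A user who wants robustness and walk separation is committed to spectral bisection.

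Our results do not single out a rounding rule for three or more clusters, and Theorem 25 shows that walk separation cannot do so among robust functions. We have also not treated unnormalized or regularized spectral clustering.

## 9 Appendix: spectral functions and locality

The appendix of [1] shows that two cut objectives are not local. We show the same for eigenvector algorithms, under mild conditions on the rounding. Weighted $k$-means meets these conditions, by Proposition 24.

**Theorem 27** *Let $F_2$ be a general $2$-spectral $2$-clustering function. Let $F_3$ be a $3$-spectral $3$-clustering function whose rounding rule takes some value $\{c_1,c_2,c_3\}$ with $|c_1|\ge4$ and $|c_3|\ge2$. Then, on a nonempty open set of inputs,*

$$F_3(s)=\{c_1,c_2,c_3\}\qquad\text{and}\qquad F_2(s|_{c_1\cup c_2})\ne\{c_1,c_2\}.$$

**Proof:** Choose an embedding in general position at which the rule takes this value. Let $Y=c_1\cup c_2$, and let $V$ be the space of functions supported on $Y$ and orthogonal to $\mathbf 1$. No nonzero combination of $v_2$ and $v_3$ vanishes on $c_3$. So there is $\theta\in(0,1)$ with

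$$\langle f,v_2\rangle^2+\langle f,v_3\rangle^2\le\theta\|f\|^2\qquad(f\in V).$$

Since $|c_1|\ge4$, there is a unit vector $u$ supported on $c_1$ and orthogonal to $\mathbf 1,v_2,v_3$. Fix $1<a_3<a_2<1/\theta$. Let $H$ be the operator with eigenpairs $(a_2,v_2)$, $(a_3,v_3)$, $(1,u)$ that vanishes on their orthogonal complement. The compression of $H$ to $V$ has a simple largest eigenvalue, with eigenvector $u$.

Use (2) to build the input whose nontrivial eigenpairs are those of $\varepsilon H$. The walk matrix of its restriction to $Y$ acts on functions modulo constants, a space we identify with $V$. This action is $\varepsilon/\pi(Y)$ times the compression of $H$, plus $O(\varepsilon^2)$. For small $\varepsilon$, the second eigenvector of the restriction is therefore close to $u$, up to scaling and an additive constant.

The vector $u$ takes both signs on $c_1$ and vanishes on $c_2$. So that eigenvector does not separate $c_1$ from $c_2$. The same is true for nearby inputs, and the generic ones among them satisfy both assertions. ■
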